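\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{S}
\def\R{\mathbb R}
\def\EXP{\mathbb E}
\def\PROB{\mathbb P}
\def\IND{\mathbb I}
\def\X{\mathcal X}
\def\Y{\mathcal Y}
\def\Z{\mathcal Z}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cD{\mathcal D}
\def\cH{\mathcal H}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\cQ{\mathcal Q}
\def\cR{\mathcal R}
\def\eps{\varepsilon}
\def\Pn{\widehat P_n}

\begin{document}
\title{Optimal Error Exponents in Testing\\ for Lossless Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transformation $T$ of a feature vector $X$ is lossless for predicting $Y$ if $I(Y;X|T(X))=0$. Gy\"orfi, Linder and Walk gave a strongly consistent test of this property under a Lipschitz-type condition, and Sutherland showed that some condition is needed. We prove that whenever a class of lossless distributions admits any consistent test against all lossy ones, it admits a strongly consistent test whose Type~II error exponent at every alternative $Q$ is at least $\inf_PD(P\|Q)$, the infimum being over lossless $P$. The Type~I error can be given any prescribed subexponential rate. The hypothesis is necessary, and neither rate can be improved in general. We then drop smoothness altogether and ask only that information losses larger than $r>0$ be detected. If the conditional density of $Y$ is in $L^\alpha$, the best Type~I exponent that can be guaranteed is exactly $(1-1/\alpha)r$, and one partitioning test attains it for all $\alpha$. For classification, this test attains Hoeffding's optimal trade-off between the two exponents with no condition on the distribution or on $T$.
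\end{abstract}

\section{Introduction}

Let the observation $X$ and the response $Y$ take values in standard Borel spaces $\X$ and $\Y$, for example $\R^d$ and $\R$. Let $T$ be a Borel map from $\X$ into a standard Borel space $\Z$, and put $Z=T(X)$. Gy\"orfi, Linder and Walk \cite{GLW} call $T$ universally lossless if, for every loss function, $Y$ can be predicted as well from $Z$ as from $X$. They show in the Euclidean setting that this is equivalent to the conditional independence of $X$ and $Y$ given $Z$. For a distribution $R$ of $(X,Y)$ we therefore define the information loss $\Delta(R)=I_R(Y;X|Z)$ and the hypotheses
\[
\cH_0=\{P:\Delta(P)=0\},\qquad \cH_1=\{Q:\Delta(Q)>0\}.
\]
The choice $X=(Z,W)$ gives the general problem of testing whether $W$ and $Y$ are conditionally independent given $Z$. The data are $n$ i.i.d.\ copies of $(X,Y)$. We write $R^nf=\int f\,dR^n$, and $D$ is the Kullback--Leibler divergence in natural units.

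\begin{defin}[error exponents]
A \emph{test} is a sequence of Borel functions $\varphi_n:(\X\times\Y)^n\to[0,1]$, giving the probability of rejection. It is \emph{consistent} at $P\in\cH_0$ if $P^n\varphi_n\to0$, and at $Q\in\cH_1$ if $Q^n\varphi_n\to1$. It is \emph{strongly consistent} if it almost surely makes finitely many errors. Its \emph{Type~I and Type~II exponents} are
\[
E_1(P)=\liminf_{n\to\infty}-\tfrac1n\log P^n\varphi_n,\qquad
E_2(Q)=\liminf_{n\to\infty}-\tfrac1n\log Q^n(1-\varphi_n).
\]
\end{defin}

\begin{defin}[Hoeffding function]
For $r\ge0$ let
\[
F(r,Q)=\inf\{D(R\|Q):\Delta(R)\le r\},\qquad F(Q)=F(0,Q),
\]
and let $F_+(r,Q)=\lim_{t\downarrow1}F(tr,Q)$ and $F_-(r,Q)=\lim_{t\uparrow1}F(tr,Q)$.
\end{defin}

Thus $F_+(0,Q)=F(Q)$. By monotonicity, $F_+(r,Q)=F_-(r,Q)$ for all but countably many $r$.

Our starting point is Theorem~2 of \cite{GLW}. For bounded $X\in\R^d$, $Y\in\R$ and $Z\in\R^{d'}$, it gives a strongly consistent test under a Lipschitz-type condition on the law of $X$ given $Z$. The Type~I error is bounded by $4e^{-cm''_n}$, where $m''_n=o(n^{d'/(d+1+d')})$, and no rate is given for the Type~II error.

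In the first part of this paper we improve the hypothesis and both conclusions of that theorem. The Lipschitz-type condition is replaced by a necessary and sufficient one. The Type~I error becomes $e^{-n\rho_n}$ for any prescribed $\rho_n\to0$. The Type~II error becomes exponentially small at every alternative, with exponent at least $F(Q)$. Converse bounds show that these rates are sharp.

In the second part we allow null distributions so rough that no consistent test against all of $\cH_1$ exists, and require only that alternatives with $\Delta(Q)>r$ be detected. On finite alphabets such a test can have Type~I exponent $r$. In general the exponent depends on the integrability of the conditional density of $Y$, and not on its smoothness: for densities in $L^\alpha$ it is exactly $(1-1/\alpha)r$.

\medskip
\noindent\emph{Relationship with prior work:}

The test in \cite{GLW} builds on Gy\"orfi and Walk \cite{GW}. Shah and Peters \cite{SP} proved that a conditional independence test with uniform level has trivial power. Sutherland \cite{Su} proved that pointwise consistency is also impossible without assumptions, answering the question left open in \cite{GLW}. That paper also gives an assumption-free test that detects dependence above a fixed threshold, measured by a weighted sum of conditional covariances. This is the closest precedent for Section~\ref{sec-rough}; its guarantee concerns limiting rejection probabilities, whereas we determine exponents. Positive results under smoothness or equicontinuity are in Neykov et al.\ \cite{NBW} and Boeken et al.\ \cite{BSGM}. Consistent tests can be made strongly consistent by voting over blocks (Nobel \cite{No}; see also \cite{BSGM}), but the resulting error bounds are subexponential.

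On finite alphabets, optimal exponents go back to Hoeffding \cite{H65}; for product and Markov hypotheses see Tomamichel and Hayashi \cite{TH} and Lapidoth and Pfister \cite{LP}. Extensions of Hoeffding's theory to general spaces use refining partitions \cite{Tu,Ba} or neighborhoods in the weak topology \cite{ZG}. Neither applies directly here, because quantizing $Z$ destroys conditional independence, and conditional independence is weakly dense \cite{BSGM}. To our knowledge, the optimal exponents were not known for general $Z$, and the factor $1-1/\alpha$ is new in this problem.

Several devices are borrowed. Each piece of the cover in Condition~\ref{cond} satisfies the finite-block condition by which Ramdas \cite{Ra} characterizes sequential testability. Choosing the first piece compatible with the data is in the spirit of Dembo and Peres \cite{DP}. Lemma~\ref{lem-U} is a form of the large deviation bound for $U$-statistics \cite{ES}. The proof of Theorem~\ref{thm-conv}(a) hides dependence in fine digits of $Z$, as in \cite{SP}, and diagonalizes over sample sizes, as in \cite{Su}.

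\medskip
\noindent\emph{Organization:}

Section~\ref{sec-main} treats testing against all alternatives, and Section~\ref{sec-rough} treats testing without smoothness. Section~\ref{sec-appl} contains applications. The longer proofs, those of the upper bounds on the error probabilities, are in Section~\ref{sec-proof}. Section~\ref{sec-concl} concludes.

\section{Testing losslessness with the optimal exponent}
\label{sec-main}

\subsection{Preliminaries on partitions and divergences}

Fix nested sequences $\cP_k$ and $\cQ_k$ of finite partitions that generate the Borel sets of $\X$ and $\Y$. Fix also finite Borel partitions $\cR_m$ of $\Z$. Write $[X]_k$, $[Y]_k$, $[Z]_m$ for the cells containing $X$, $Y$, $Z$. We assume that, for every distribution of $Z$ and every bounded Borel $g$,
\begin{equation}\label{approx}
\EXP\big[g(Z)\,\big|\,[Z]_m\big]\to g(Z)\quad\text{in }L^1 .
\end{equation}
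This holds for nested generating partitions, by martingale convergence. It also holds for cubic partitions of a bounded set with side lengths tending to zero, by approximation with uniformly continuous functions. Put
\[
\Delta_k(R)=I_R([Y]_k;[X]_k\,|\,Z),\qquad
\Delta_{k,m}(R)=I_R([Y]_k;[X]_k\,|\,[Z]_m).
\]
Both are nondecreasing in $k$, and $\Delta_k\uparrow\Delta$ by monotone convergence.

Let $\cA_{k,m}$ be the partition of $\X\times\Y$ induced by $([X]_k,[Y]_k,[Z]_m)$, and let $D_m$ be the divergence between restrictions to $\cA_{m,m}$. Fix $m_n\to\infty$ so slowly that
\[
\tau_n=|\cA_{m_n,m_n}|\,\frac{\log(n+1)}n\to0 .
\]
Let $\Pn$ be the empirical distribution. We use three standard facts. By the method of types \cite[Theorem~11.2.1]{CT}, for every $P$ and $c\ge0$,
\begin{equation}\label{types}
\PROB_P\big(D_{m_n}(\Pn\|P)>c\big)\le e^{-n(c-\tau_n)}.
\end{equation}
The Donsker--Varadhan inequality states that
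\begin{equation}\label{DV}
\EXP_Rg\le D(R\|P)+\log\EXP_Pe^g .
\end{equation}
Finally, for functions $f_n$ with values in $[0,1]$,
\begin{equation}\label{stein}
\limsup_nR^nf_n>0\quad\Longrightarrow\quad
\liminf_n-\tfrac1n\log P^nf_n\le D(R\|P).
\end{equation}
Indeed, if the divergence is finite, the law of large numbers for $\log(dR/dP)$ gives $P^nf_n\ge e^{-n(D(R\|P)+\eps)}(R^nf_n-o(1))$ for each $\eps>0$.

\begin{lemma}\label{lem-pos}
If $0\le r<\Delta(Q)$, then $F_+(r,Q)>0$. In particular, $F(Q)>0$ for all $Q\in\cH_1$.
\end{lemma}

For $r=0$ this also follows from a theorem of Lauritzen \cite{La}.

\begin{proof}
For an event $G$ and a function $|f|\le1$,
\[
\int f(Z)\big(R(G|Z)-Q(G|Z)\big)\,dQ=\int f(Z)\big(\IND_G-R(G|Z)\big)\,d(R-Q).
\]
Hence $\EXP_Q|R(G|Z)-Q(G|Z)|\le\|R-Q\|_1$. Now $\Delta_k(R)$ is the $R$-expectation of a bounded, uniformly continuous function of finitely many such conditional probabilities. So $\Delta_k$ is continuous in total variation, and $\Delta=\sup_k\Delta_k$ is lower semicontinuous. Pinsker's inequality gives $F(s,Q)>0$ for all $s<\Delta(Q)$.
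\end{proof}

\subsection{A test under a necessary and sufficient condition}

Let $\cN\subset\cH_0$ be the class of null distributions on which the test is required to work. No restriction is placed on the alternatives.

\begin{condition}\label{cond}
There are classes $\cN_1,\cN_2,\dots$ covering $\cN$, Borel functions $f_{i,l}:(\X\times\Y)^l\to[0,1]$ and numbers $\gamma_{i,l}$, $i,l\ge1$, such that for every $i$:
\begin{itemize}
\item $P^lf_{i,l}\le\gamma_{i,l}$ for all $P\in\cN_i$ and all $l$;
\item for each $Q\in\cH_1$ there is an $l$ with $Q^lf_{i,l}>\gamma_{i,l}$.
\end{itemize}
\end{condition}

Fix any sequence $\rho_n\to0$. Enlarging it only strengthens the results, so assume $\rho_n\ge n^{-1/2}$. Choose positive integers $l_n\to\infty$ with $l_n\le n^{1/4}$ and $l_n^3\rho_n\to0$. For a function $f$ of $l$ observations, let $U_n(f)$ be its average over all ordered $l$-tuples of sample points with distinct indices. Let $K_n$ be the smallest $i\le l_n$ such that
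\[
U_n(f_{i,l})\le\gamma_{i,l}+1/l_n\quad\text{for all }l\le l_n,
\]
and put $K_n=l_n$ if there is none. The test rejects if and only if
\begin{equation}\label{test1}
\Delta_{K_n,m_n}(\Pn)>1/K_n .
\end{equation}

\begin{theorem}\label{thm-main}
For any $T$ and any $\cN\subset\cH_0$, the following are equivalent.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\cN$ is a countable union of classes, each of which admits a test that is consistent on $\cH_1$ and has $\limsup_nP^n\varphi_n<1$ for every $P$ in the class.
\item $\cN$ satisfies Condition~\ref{cond}.
\item There is a test such that, for every $P\in\cN$ and every $Q\in\cH_1$,
\[
P^n\varphi_n\le e^{-n\rho_n}\ \text{ for all }n\ge n_0(P),\qquad E_2(Q)\ge F(Q)>0 .
\]
\end{enumerate}
Under Condition~\ref{cond}, the test \eqref{test1} satisfies {\rm(c)}. In particular, it is strongly consistent on $\cN\cup\cH_1$.
\end{theorem}

\noindent\emph{Remarks:}
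\begin{enumerate}[label=(\roman*)]
\item The theorem applies under any assumption on the null that permits a consistent test against $\cH_1$. Countably many such assumptions can be handled by one test, with the same guarantee.
\item The functions $f_{i,l}$ serve only to choose the resolution and the threshold. Under a null in $\cN$, the index $K_n$ stays bounded, so the bias from quantizing $Z$ need not vanish at any particular rate. Under an alternative, $K_n$ tends to infinity.
\end{enumerate}

\subsection{A partitioning test with a finite-sample bound}

For a broad explicit family of classes, a simpler test has the same exponent and a nonasymptotic Type~I bound. With $0/0=0$, put
\[
L_{k,m}(R)=\sum_{A\in\cP_k,\,B\in\cQ_k,\,C\in\cR_m}
\left|R_{XYZ}(A,B,C)-\frac{R_{XZ}(A,C)R_{YZ}(B,C)}{R_Z(C)}\right|
\]
and $b_m(R)=\sum_{k=1}^m2^{-k}L_{k,m}(R)$. This is the statistic of \cite{GW,GLW}, averaged over resolutions; a similar weighting is used in \cite{Su}.

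The quantity $L_{k,m}$ is the sum over $A,B$ of the expected absolute conditional covariance of $\IND_{X\in A}$ and $\IND_{Y\in B}$ given $[Z]_m$. For $P\in\cH_0$ this covariance equals
\[
\EXP\big[\big(P(A|Z)-P(A|[Z]_m)\big)P(B|Z)\,\big|\,[Z]_m\big].
\]
Summing over $B$, and using symmetry, we obtain
\begin{equation}\label{bias}
\begin{split}
L_{k,m}(P)\le\min\Big\{&\sum_{A\in\cP_k}\EXP\big|P(A|Z)-P(A|[Z]_m)\big|,\\
&\sum_{B\in\cQ_k}\EXP\big|P(B|Z)-P(B|[Z]_m)\big|\Big\}.
\end{split}
\end{equation}
Since $L_{k,m}\le2$, \eqref{approx} shows that $b_m(P)\to0$ for \emph{every} $P\in\cH_0$. Given positive numbers $a_m\to0$, decreasing as slowly as desired, let $\cN(a)$ consist of those $P\in\cH_0$ for which, with some finite $C^*=C^*(P)$,
\begin{equation}\label{rate}
b_m(P)\le C^*a_m\quad\text{for all }m.
\end{equation}

\begin{theorem}\label{thm-explicit}
Consider the test that rejects if and only if
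\[
b_{m_n}(\Pn)>t_n:=\sqrt{a_{m_n}}+4\sqrt{2(\rho_n+\tau_n)} .
\]
\begin{enumerate}[label={\rm(\alph*)}]
\item If $P\in\cH_0$ satisfies \eqref{rate}, then $P^n\varphi_n\le e^{-n\rho_n}$ whenever $C^*\sqrt{a_{m_n}}\le1$.
\item For every $Q\in\cH_1$, we have $E_2(Q)\ge F(Q)$.
\end{enumerate}
\end{theorem}

\noindent\emph{Remarks:}
\begin{enumerate}[label=(\roman*)]
\item For cubic partitions $\cR_m$ of side $h_m$, Condition~1 of \cite{GLW} bounds the first sum in \eqref{bias} by $C^*h_m$. It therefore implies \eqref{rate} with $a_m=h_m$. That condition also requires $P_{X|Z=z}\ll P_X$. Since $P_{X|Z=z}$ is carried by $T^{-1}(z)$, this forces $Z$ to be discrete. Condition \eqref{rate} has no such consequence.
\item Let $\Z=[0,1]^{d'}$, with dyadic cubes and $a_m=1/m$. By the second sum in \eqref{bias}, $\cN(a)$ contains every null for which $z\mapsto P_{Y|Z=z}$ is H\"older continuous in total variation, with any exponent and constant. The law of $X$ is arbitrary.
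\end{enumerate}

\subsection{Optimality of the rates}

\begin{theorem}\label{thm-opt}
{\rm(a)} A test that is consistent on $\cN(a)$ has $E_2(Q)\le F(Q)$ in each of the following cases:
\begin{enumerate}[label={\rm(\arabic*)}]
\item the $\cR_m$ are nested, $\Y$ is finite, and $Q$ is arbitrary;
\item the $\cR_m$ are nested, and $Q$ has a density bounded away from $0$ and $\infty$ with respect to $Q_X\times\nu$, for some probability measure $\nu$;
\item $Q$ is arbitrary, and $a_m\to0$ sufficiently slowly, depending on $Q$.
\end{enumerate}
{\rm(b)} Let $P\in\cH_0$, and suppose that with positive probability neither $P_{X|Z}$ nor $P_{Y|Z}$ is a point mass. Then every test that is consistent on $\cH_1$ has $E_1(P)=0$. Thus $\rho_n$ cannot be replaced by a positive constant.
\end{theorem}

\begin{proof}[Proof of (a)]
By \eqref{stein}, $E_2(Q)\le\inf_{P\in\cN(a)}D(P\|Q)$. It suffices to show that this infimum is $F(Q)$. In case (3), take $P_j\in\cH_0$ with $D(P_j\|Q)\to F(Q)$. All $P_j$ lie in $\cN(a)$ if $a_m\ge\sum_j2^{-j}b_m(P_j)$, and this sum tends to zero.

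In the other cases, call a null a \emph{step null} if its conditional law of $Y$ depends only on $[Z]_m$ for some $m$. By \eqref{bias} and nestedness, step nulls lie in $\cN(a)$. Fix $P\in\cH_0$ with $D(P\|Q)<\infty$. We approximate it by step nulls.

In case (1), put $p_z=P_{Y|Z=z}$. Let $\pi_z$ be the first rational probability vector, in a fixed enumeration, with $\pi_z\le(1+\eps)p_z$ and entropy $H(\pi_z)\ge H(p_z)-\eps$. Writing divergence as cross entropy minus entropy gives, for every $q$,
\[
D(\pi_z\|q)\le(1+\eps)D(p_z\|q)+\eps(1+\log|\Y|).
\]
As $\pi$ takes countably many values, \eqref{approx} provides a kernel $\pi'$ depending only on some $[Z]_m$ such that $G=\{x:\pi'_{T(x)}=\pi_{T(x)}\}$ has $P_X(G)\ge1-\eps$. Let $P'$ be the step null with marginal $P_X(\cdot|G)$ and kernel $\pi'$. Since $\log(dP_X/dQ_X)$ is $P_X$-integrable, $D(P'_X\|Q_X)\to D(P_X\|Q_X)$ as $\eps\to0$. The chain rule gives $\limsup_{\eps\to0}D(P'\|Q)\le D(P\|Q)$.

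In case (2), let $q$ be the density of $Q$ and put $\mu=P_X\times\nu$. Then $P$ has a $\mu$-density $p(Z,Y)$ with $\int p\log p\,d\mu<\infty$. The functions $p_m=\EXP_\mu[p\,|\,[Z]_m,Y]$ are densities of step nulls $P_m$, and
\[
D(P_m\|Q)=D(P_X\|Q_X)+\int p_m\log p_m\,d\mu-\int p_m\log q\,d\mu .
\]
The middle term is at most $\int p\log p\,d\mu$ by Jensen's inequality. Also $p_m\to p$ in $L^1(\mu)$ and $\log q$ is bounded. Hence $\limsup_mD(P_m\|Q)\le D(P\|Q)$.
\end{proof}

\begin{proof}[Proof of (b)]
There are cells $A,B$ such that the variables $\xi=\IND_{X\in A}-P(A|Z)$ and $\zeta=\IND_{Y\in B}-P(B|Z)$ satisfy $\EXP[\xi^2|Z]\,\EXP[\zeta^2|Z]>0$ with positive probability. For $0<t<1$ let $dQ_t=(1+t\xi\zeta)\,dP$. Under $Q_t$, the conditional covariance of the two indicators given $Z$ is $t\,\EXP[\xi^2|Z]\,\EXP[\zeta^2|Z]$, so $Q_t\in\cH_1$. By \eqref{stein}, $E_1(P)\le D(Q_t\|P)\le\log(1+t)$. Let $t\to0$.
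\end{proof}

\section{Testing without smoothness}
\label{sec-rough}

Fix $r>0$. We now require only that alternatives with $\Delta(Q)>r$ be detected. Consider the test that rejects if and only if
\begin{equation}\label{test2}
\Delta_{m_n,m_n}(\Pn)>r .
\end{equation}
For $1\le\alpha\le\infty$, let $\cD_\alpha$ be the set of distributions $R$ that, for some probability measure $\nu$ on $\Y$, have a density in $L^\alpha(R_X\times\nu)$ with respect to $R_X\times\nu$. This density is the conditional density of $Y$ given $X$, and it need only be measurable in $x$. The test uses neither $\nu$ nor $\alpha$.

\begin{theorem}\label{thm-rough}
For any $T$, the test \eqref{test2} has the following properties.
\begin{enumerate}[label={\rm(\alph*)}]
\item $E_1(P)\ge(1-1/\alpha)r$ for all $1\le\alpha\le\infty$ and $P\in\cH_0\cap\cD_\alpha$.
\item $E_2(Q)\ge F_+(r,Q)$ for every $Q$. This is positive whenever $\Delta(Q)>r$.
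\end{enumerate}
\end{theorem}

The next theorem shows that both bounds are sharp. In particular, no other test avoids the factor $1-1/\alpha$.

\begin{theorem}\label{thm-conv}
{\rm(a)} Let $\X=[0,1]^2$ and $\Y=[0,1]$, and let $T$ select the first coordinate. Suppose that a test is consistent at every $Q$ with a bounded Lebesgue density and $\Delta(Q)>r$. Then for each $1\le\alpha\le\infty$ there is a $P\in\cH_0\cap\cD_\alpha$ with
\[
E_1(P)\le(1-1/\alpha)r .
\]
{\rm(b)} Let the spaces and $T$ be arbitrary. If a test has $E_1(P)\ge r$ for all $P\in\cH_0\cap\cD_\infty$, then $E_2(Q)\le F_-(r,Q)$ for all $Q\in\bigcup_{\alpha>1}\cD_\alpha$.
\end{theorem}

\begin{proof}[Proof of (a)]
Write $X=(Z,W)$ and $\theta=1-1/\alpha$. Let $\lambda$ be the uniform law on $[0,1]$. Under all distributions below, $Z$ has law $\lambda$. We choose recursively sample sizes $1=n_0<n_1<\cdots$ and disjoint consecutive intervals $I_k\subset[0,1]$ of length $s_k=2^{-k}/n_{k-1}$. Put
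\[
M_k=\lfloor e^{r/s_k}\rfloor+1,\qquad p_k=M_k^{-\theta}.
\]
Then $s_k\log M_k>r$ and $s_k\log M_k\to r$. Let $\lambda_{k,j}$ be uniform on the $j$th of $M_k$ equal subintervals of $[0,1]$. At stage $k$ we also choose a step function $j_k:I_k\to\{1,\dots,M_k\}$. Under $P$, the law of $(W,Y)$ given $Z=z\in I_k$ will be
\begin{equation}\label{hard}
\lambda_{k,j_k(z)}\times\big((1-p_k)\lambda+p_k\lambda_{k,j_k(z)}\big),
\end{equation}
and outside $\bigcup_kI_k$ it will be $\lambda\times\lambda$. Thus $P\in\cH_0$. Each conditional density of $Y$ has $L^\alpha(\lambda)$ norm at most $1+p_kM_k^{\theta}=2$, so $P\in\cD_\alpha$.

At stage $k$, let $Q_k$ have conditional law \eqref{hard} on each of $I_1,\dots,I_{k-1}$, the law $M_k^{-1}\sum_j\lambda_{k,j}\times\lambda_{k,j}$ on $I_k$, and $\lambda\times\lambda$ elsewhere. Its density is bounded, and $\Delta(Q_k)=s_k\log M_k>r$. Choose $n_k>n_{k-1}$ so large that $Q_k^{n_k}\varphi_{n_k}\ge1-2^{-k}$ and that, with probability at least $1-2^{-k}$, at most $(1+2^{-k})n_ks_k$ of $Z_1,\dots,Z_{n_k}$ fall in $I_k$.

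Cut $I_k$ into $2^kn_k^2$ equal pieces, and give $j_k$ independent uniform values on the pieces. Let $R_k$ be obtained from $Q_k$ by replacing the conditional law on $I_k$ with $\lambda_{k,j_k(z)}\times\lambda_{k,j_k(z)}$. The probability that two of the $Z_i$ fall in the same piece is at most $2^{-k}$. Given values of the $Z_i$ for which this does not happen, the sample from $R_k$, averaged over $j_k$, has the same law as the sample from $Q_k$. We can therefore fix $j_k$ so that $R_k^{n_k}\varphi_{n_k}\ge1-2\cdot2^{-k}$. This completes the recursion.

Let $G_k$ be the event that at most $(1+2^{-k})n_ks_k$ of the $n_k$ sample points have $Z_i\in I_k$ and that none has $Z_i\in\bigcup_{j>k}I_j$. Since $n_k\sum_{j>k}s_j\le2^{-k}$, we have $R_k^{n_k}(\varphi_{n_k}\IND_{G_k})\ge1-4\cdot2^{-k}$. As measures, $P\ge p_kR_k$ on $\{Z\in I_k\}$, and $P=R_k$ on $\{Z\notin\bigcup_{j\ge k}I_j\}$. Hence
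\[
P^{n_k}\varphi_{n_k}\ge(1-4\cdot2^{-k})\exp\big(-n_k(1+2^{-k})\,\theta s_k\log M_k\big),
\]
which gives $E_1(P)\le\theta r$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $q\in L^\alpha(Q_X\times\nu)$ be the density of $Q$, where $1<\alpha<\infty$. Take $R$ with $\Delta(R)<r$ and $D(R\|Q)<\infty$. Since $\EXP_Qq^{\alpha-1}<\infty$, \eqref{DV} gives $\EXP_R\log^+q<\infty$. Therefore
\[
D(R_{ZY}\|R_Z\times\nu)\le D(R\|R_X\times\nu)\le D(R\|Q_X\times\nu)<\infty .
\]
So $R_{Y|Z=z}$ has a $\nu$-density $p(z,y)$ with $\EXP_R\log^+p<\infty$. Let $P_M$ have density
\[
\min\{p(Z,Y),M\}+\int(p(Z,y)-M)^+\nu(dy)
\]
with respect to $R_X\times\nu$. Then $P_M\in\cH_0\cap\cD_\infty$, and for large $M$
\[
D(R\|P_M)\le\Delta(R)+\EXP_R\log^+(p/M)<r\le E_1(P_M).
\]
By \eqref{stein}, $R^n\varphi_n\to0$. Applying \eqref{stein} to $1-\varphi_n$ now gives $E_2(Q)\le D(R\|Q)$. The infimum over $R$ is $F_-(r,Q)$.
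\end{proof}

\section{Applications}
\label{sec-appl}

\subsection{Classification.}

If $\Y$ is finite, every distribution lies in $\cD_\infty$, with $\nu$ uniform. The test \eqref{test2} then satisfies
\[
E_1(P)\ge r\ \text{ for all }P\in\cH_0,\qquad E_2(Q)\ge F_+(r,Q)\ \text{ for all }Q .
\]
No test with the first property has $E_2(Q)>F_-(r,Q)$ at any $Q$. Hoeffding's trade-off therefore holds, at its continuity points, for arbitrary features and arbitrary transformations.

By \cite[Corollary~1]{GLW}, the excess risk for a loss with values in $[0,c]$ is at most $c\sqrt{\Delta/2}$. Take $r=2\delta^2/c^2$. A lossless transformation is then rejected with probability at most $\exp(-2n\delta^2/c^2+o(n))$. A transformation whose excess risk exceeds $\delta$ for some such loss is accepted with exponentially small probability.

\subsection{Nonparametric regression.}

Let $Y=m(X)+N$, where $m$ is measurable, $|m|\le K$, and $N$ is independent of $X$ with density $f$. Suppose that $g(y)=\sup_{|u|\le K}f(y-u)$ is integrable, as it is for Gaussian or Laplace noise. Taking $\nu$ with density proportional to $g$ shows that the distribution is in $\cD_\infty$. If $T$ is lossless, the test \eqref{test2} thus has Type~I exponent at least $r$, however irregular $m$ is. For bounded noise with $f\in L^\alpha$, a uniform $\nu$ gives exponent at least $(1-1/\alpha)r$.

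\section{Proofs of Theorems \ref{thm-main}, \ref{thm-explicit} and \ref{thm-rough}}
\label{sec-proof}

For $0\le c<\infty$ let $\cB(Q,c)=\{R:D(R\|Q)\le c\}$. The densities of its members form a closed, convex, uniformly integrable subset of $L^1(Q)$. By the Dunford--Pettis and Eberlein--\v Smulian theorems, $\cB(Q,c)$ is compact and sequentially compact for setwise convergence. For $0\le g\le1$ and $t>0$, we have $e^{tg}\le1+e^tg$, so \eqref{DV} gives
\begin{equation}\label{UI}
\sup_{R\in\cB(Q,c)}\EXP_Rg\le\frac{c+e^t\,\EXP_Qg}{t}.
\end{equation}
In particular, the left side tends to zero when $\EXP_Qg$ does.

For a sample from $Q$ and a finite partition $\cA$, the \emph{lift of $\Pn$ from $\cA$} is the distribution $\sum_{A\in\cA}\Pn(A)Q(\cdot|A)$. It agrees with $\Pn$ on $\cA$. If $k\le m_n$, then by \eqref{types} and data processing the lift from $\cA_{k,m_n}$ lies in $\cB(Q,c)$ except with probability at most $e^{-n(c-\tau_n)}$.

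\subsection{Bounds under the alternative}

The functional $\Delta$ is not lower semicontinuous for setwise convergence, because conditional laws may oscillate in $z$. We therefore take limits separately for each $z$, using the following theorem of Schmeidler \cite{Sc}.

\emph{If $\Phi_k$ are integrable functions from a probability space into $[0,\infty)^d$ and $\int\Phi_k$ converges, then there is an integrable $\Phi$ such that $\Phi(z)$ is a limit point of $(\Phi_k(z))_k$ for almost every $z$, and $\int\Phi\le\lim_k\int\Phi_k$ coordinatewise.}

\begin{lemma}\label{lem-comp}
Let $r\ge0$ and $0\le c<F_+(r,Q)$. For all large $k$, every $R\in\cB(Q,c)$ satisfies $\Delta_k(R)>r+2/k$.
\end{lemma}

\begin{proof}
Suppose not. By monotonicity, for every $k$ there is then an $R_k\in\cB(Q,c)$ with $\Delta_k(R_k)\le r+2/k$. Write $R_{k,z}$ and $Q_z$ for the conditional laws of $(X,Y)$ given $Z=z$, and put
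\[
w_k=\frac{d(R_k)_Z}{dQ_Z},\qquad d_k(z)=D(R_{k,z}\|Q_z),\qquad i_k(z)=I_{R_{k,z}}([Y]_k;[X]_k),
\]
with $d_k=i_k=0$ where $w_k=0$. Let $\psi(w)=w\log w-w+1\ge0$. Integrals in this proof are with respect to $Q_Z$. By the chain rule,
\[
\int\big(\psi(w_k)+w_kd_k\big)\le c,\qquad\int w_ki_k\le r+2/k .
\]
Fix $0<\eps<1$. Since $\psi$ is superlinear, there is an $M$ with $\int(w_k-M)^+\le\eps$ for all $k$. Equivalently, $\int(M-w_k)^+\le M-1+\eps$. Apply Schmeidler's theorem to
\[
\Phi_k=\big(w_k,\ (M-w_k)^+,\ \psi(w_k)+w_kd_k,\ w_ki_k\big)
\]
along a subsequence on which the integrals converge. We obtain a Borel function $\Phi=(w,(M-w)^+,u,v)$ with $u\ge\psi(w)$, $\int u\le c$ and $\int v\le r$. The first two coordinates show that $t=\int w$ lies in $[1-\eps,1]$.

On $\{w>0\}$ put $d=(u-\psi(w))/w$ and $i=v/w$. For almost every such $z$, there is a subsequence, depending on $z$, along which $d_k(z)\to d(z)$ and $i_k(z)\to i(z)$. By compactness of the divergence balls about $Q_z$, a further subsequence of $R_{k,z}$ converges setwise to some $S$ with $D(S\|Q_z)\le d(z)$. For each fixed $j$, along this subsequence,
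\[
I_S([Y]_j;[X]_j)=\lim_kI_{R_{k,z}}([Y]_j;[X]_j)\le i(z).
\]
Thus $I_S(Y;X)\le i(z)$.

The set of pairs $(z,S)$ with $w(z)>0$, $D(S\|Q_z)\le d(z)$ and $I_S(Y;X)\le i(z)$ is Borel, since both functionals are suprema of their values on the partitions $\cP_j\times\cQ_j$. By the Jankov--von Neumann theorem \cite[Theorem~18.1]{Ke}, a Borel subset of a product of standard Borel spaces has a universally measurable selection on its projection. This gives a kernel $S_z$, Borel after a change on a null set, that satisfies both inequalities almost everywhere on $\{w>0\}$.

Let $R=t^{-1}\int w(z)S_z$. Since $S_z\ll Q_z$, the measure $S_z$ is carried by $\{T(X)=z\}$. Hence $R_Z$ has density $w/t$, and $S_z$ is the conditional law of $(X,Y)$ under $R$. Using $\int w\log w=\int\psi(w)+t-1\le\int\psi(w)$, we get
\[
\Delta(R)\le\frac rt,\qquad D(R\|Q)\le\frac1t\int u-\log t\le\frac ct-\log t .
\]
So $F(r/(1-\eps),Q)\le c/(1-\eps)-\log(1-\eps)$. Letting $\eps\to0$ gives $F_+(r,Q)\le c$, a contradiction.
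\end{proof}

\begin{lemma}\label{lem-lower}
Let $r\ge0$ and $0\le c<F_+(r,Q)$. For every sufficiently large $k$ there is an $n_0$ such that
\[
\PROB_Q\big(\Delta_{k,m_n}(\Pn)\le r+1/k\big)\le e^{-n(c-\tau_n)}\quad\text{for all }n\ge n_0 .
\]
\end{lemma}

\begin{proof}
Take $k$ as in Lemma~\ref{lem-comp} and put $V=([X]_k,[Y]_k)$. Let $\cB_m$ consist of those $R\in\cB(Q,c)$ whose density with respect to $Q$ is constant on the cells of $\cA_{k,m}$. We claim that
\begin{equation}\label{unif}
\sup_{R\in\cB_m}I_R(V;Z\,|\,[Z]_m)\to0\quad\text{as }m\to\infty .
\end{equation}
Let $g_m=D(Q_{Z|V,[Z]_m}\|Q_{Z|[Z]_m})$, a function of $(V,[Z]_m)$. By \eqref{approx},
\[
\EXP_Qg_m=H_Q(V|[Z]_m)-H_Q(V|Z)\to0 .
\]
Fix $\eps>0$ and let $G_m=\{g_m>\eps\}$. Then $Q(G_m)\to0$, and by \eqref{UI}, $R(G_m)\to0$ uniformly over $\cB(Q,c)$. For $R\in\cB_m$, the chain rule gives
\begin{align*}
I_R(V;Z\,|\,[Z]_m)&\le H_R(\IND_{G_m})+I_R(V;Z\,|\,[Z]_m,\IND_{G_m})\\
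&\le H_R(\IND_{G_m})+R(G_m)\log(|\cP_k||\cQ_k|)+\eps .
\end{align*}
To see the last step, bound the information on $G_m$ by the entropy of $V$. Off $G_m$, use the inequality $I(V;Z)\le\EXP\,D(R_{Z|V}\|\kappa)$, valid for every probability measure $\kappa$. We apply it conditionally with $\kappa=Q_{Z|[Z]_m}$, noting that $R_{Z|V,[Z]_m}=Q_{Z|V,[Z]_m}$. This proves \eqref{unif}.

Again by the chain rule,
\[
\Delta_k(R)\le I_R([Y]_k;[X]_k,Z\,|\,[Z]_m)\le\Delta_{k,m}(R)+I_R(V;Z\,|\,[Z]_m).
\]
So for large $m$, every $R\in\cB_m$ has $\Delta_{k,m}(R)>r+1/k$. The lift of $\Pn$ from $\cA_{k,m_n}$ has the same value of $\Delta_{k,m_n}$ as $\Pn$, and it lies in $\cB_{m_n}$ except with probability at most $e^{-n(c-\tau_n)}$.
\end{proof}

\begin{lemma}\label{lem-U}
Let $f:(\X\times\Y)^l\to[0,1]$ be Borel, $0\le c<\infty$ and $\eta>0$. The map $R\mapsto R^lf$ is continuous on $\cB(Q,c)$ for setwise convergence. If $R_n$ is the lift of $\Pn$ from $\cA_{m_n,m_n}$, then for all large $n$
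\[
\PROB_Q\big(R_n\in\cB(Q,c),\ |U_n(f)-R_n^lf|>\eta\big)\le e^{-nc}.
\]
\end{lemma}

\begin{proof}
Let $f_j$ be the conditional expectation of $f$ under $Q^l$ given the partition $(\cP_j\times\cQ_j)^l$, and let $g_j=|f-f_j|$. Then $Q^lg_j\to0$. Since $D(R^l\|Q^l)=lD(R\|Q)$, \eqref{UI} shows that $R^lg_j\to0$ uniformly on $\cB(Q,c)$. Each $R^lf_j$ is a polynomial in finitely many cell probabilities, so $R^lf$ is continuous.

By Hoeffding's representation \cite[Section~5]{H63}, $U_n(g_j)$ is an average of means of $s=\lfloor n/l\rfloor$ independent copies of $g_j$. Jensen's and Markov's inequalities give, for $t>0$,
\[
\PROB_Q\big(U_n(g_j)>\eta/3\big)\le\exp\big(-s(t\eta/3-e^tQ^lg_j)\big).
\]
Choose $t$ with $t\eta/3=2lc+1$. Then choose $j$ with $e^tQ^lg_j\le1$ and $R^lg_j\le\eta/3$ on $\cB(Q,c)$. For $n\ge l$ we have $s\ge n/(2l)$, so the displayed bound is at most $e^{-nc}$. For $m_n\ge j$ we have $R_n^lf_j=\Pn^{\,l}f_j$, which differs from $U_n(f_j)$ by at most $l^2/n$. Hence
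\[
|U_n(f)-R_n^lf|\le U_n(g_j)+l^2/n+R_n^lg_j,
\]
and the claim follows.
\end{proof}

\subsection{A bound under the null hypothesis}

\begin{lemma}\label{lem-null}
Let $1<\alpha<\infty$ and $P\in\cH_0\cap\cD_\alpha$. There are numbers $\delta_m\to0$ such that, for every distribution $S$,
\[
\Delta_{m,m}(S)\le\frac{\alpha}{\alpha-1}D_m(S\|P)+\delta_m .
\]
\end{lemma}

\begin{proof}
Let $p\in L^\alpha(\mu)$ be the density of $P$ with respect to $\mu=P_X\times\nu$. Since $P\in\cH_0$, we may take $p$ to be a function of $(Z,Y)$. Put
\[
u_m=\EXP_\mu[p\,|\,\cA_{m,m}],\qquad v_m=\EXP_\mu\big[p\,\big|\,[Z]_m,[Y]_m\big].
\]
Then $v_m\to p$ in $L^\alpha(\mu)$. Indeed, the corresponding statement holds for products $g(Z)g'(Y)$ of bounded functions, by \eqref{approx} and martingale convergence. Such products span a dense subspace of the functions of $(Z,Y)$, and conditional expectation is a contraction. Also $\|u_m-v_m\|_\alpha\le\|p-v_m\|_\alpha$, so $u_m\to p$ in $L^\alpha(\mu)$.

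Assume that $D:=D_m(S\|P)$ is finite. Write $A=([X]_m,[Z]_m)$, $B=[Y]_m$ and $C=[Z]_m$. Then $u_m=P(B|A)/\nu(B)$ and $v_m=P(B|C)/\nu(B)$. For $0<\eps<1$ let $\tilde v_m=(1-\eps)v_m+\eps$. Since $\tilde v_m\nu(B)$ is a conditional distribution of $B$ given $C$,
\begin{align*}
\Delta_{m,m}(S)&=\EXP_S\log\frac{S(B|A)}{S(B|C)}
\le\EXP_S\log\frac{S(B|A)}{P(B|A)}+\EXP_S\log\frac{u_m}{\tilde v_m}\\
&\le D+\frac1{\alpha-1}\Big(D+\log\int u_m^\alpha\,\tilde v_m^{1-\alpha}\,d\mu\Big).
\end{align*}
The last step uses \eqref{DV} on $\cA_{m,m}$ with $g=(\alpha-1)\log(u_m/\tilde v_m)$. Now $u_m^\alpha\to p^\alpha$ in $L^1(\mu)$, while $\tilde v_m^{1-\alpha}$ is bounded by $\eps^{1-\alpha}$ and converges in measure. Therefore
\[
\int u_m^\alpha\,\tilde v_m^{1-\alpha}\,d\mu\to\int\frac{p^\alpha}{((1-\eps)p+\eps)^{\alpha-1}}\,d\mu\le(1-\eps)^{1-\alpha}.
\]
The remainder term does not depend on $S$, and its upper limit is at most $-\log(1-\eps)$. Take $\delta_m$ to be the infimum over $\eps$ of its positive part.
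\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Clearly (c) implies (a), and it implies strong consistency by the Borel--Cantelli lemma.

Assume (a), with classes $\cN^{(j)}$ and tests $\varphi^{(j)}$. For each pair $i=(j,s)$ of positive integers, let
\[
\cN_i=\big\{P\in\cN^{(j)}:P^l\varphi^{(j)}_l\le1-1/s\text{ for all }l\ge s\big\}.
\]
Put $f_{i,l}=\varphi_l^{(j)}\IND_{l\ge s}$ and $\gamma_{i,l}=1-1/s$. After the pairs are enumerated, this gives (b).

Assume (b). We show that the test \eqref{test1} satisfies (c).

\emph{Type I error.} Let $P\in\cN_i$ and $l_n\ge i$. Hoeffding's inequality \cite{H63} states that $\PROB_P(U_n(f)>P^lf+\eta)\le e^{-2\lfloor n/l\rfloor\eta^2}$ for $f$ with values in $[0,1]$. By the choice of $l_n$,
\[
\PROB_P(K_n>i)\le l_ne^{-n/l_n^3}=o(e^{-n\rho_n}).
\]
If $K_n\le i$ and the test rejects, then $\Delta_{i,m_n}(\Pn)>1/i$ by monotonicity. The variable $[Y]_i$ takes finitely many values and is conditionally independent of $X$ given $Z$. So Lemma~\ref{lem-null} applies with $[Y]_i$ in place of $Y$ and $\alpha=2$. With data processing, it gives for $m_n\ge i$
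\[
\Delta_{i,m_n}(\Pn)\le I_{\Pn}([Y]_i;[X]_{m_n}|[Z]_{m_n})\le2D_{m_n}(\Pn\|P)+\delta_{m_n}.
\]
By \eqref{types}, the left side exceeds $1/i$ with probability at most $e^{-n/(2i)+o(n)}$. This too is $o(e^{-n\rho_n})$.

\emph{Type II error.} Let $Q\in\cH_1$ and $0\le c<F(Q)$. Take $k$ as in Lemma~\ref{lem-lower} with $r=0$. If $K_n\ge k$ and the test accepts, then $\Delta_{k,m_n}(\Pn)\le1/k$. For large $n$, this has probability at most $e^{-n(c-\tau_n)}$.

It remains to bound the probability that $K_n<k$. Since $c<F(Q)$, we have $\cB(Q,c)\subset\cH_1$. For each $i<k$, the sets
\[
\{R\in\cB(Q,c):R^lf_{i,l}>\gamma_{i,l}+2\eta\},\qquad l\ge1,\ \eta>0,
\]
cover $\cB(Q,c)$ by Condition~\ref{cond}, and they are open by Lemma~\ref{lem-U}. Compactness gives $l^*$ and $\eta>0$ such that
\[
\max_{l\le l^*}\big(R^lf_{i,l}-\gamma_{i,l}\big)>2\eta\quad\text{for all }i<k\text{ and }R\in\cB(Q,c).
\]
Let $l_n\ge\max\{k,l^*,1/\eta\}$, and let $R_n$ be as in Lemma~\ref{lem-U}. If $R_n\in\cB(Q,c)$ and $|U_n(f_{i,l})-R_n^lf_{i,l}|\le\eta$ for all $i<k$ and $l\le l^*$, then $K_n\ge k$. Thus, for large $n$,
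\[
Q^n(1-\varphi_n)\le2e^{-n(c-\tau_n)}+kl^*e^{-nc}.
\]
So $E_2(Q)\ge c$. Let $c\uparrow F(Q)$, which is positive by Lemma~\ref{lem-pos}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-explicit}]
(a) For distributions $S$ and $P$, with sums over $A\in\cP_k$, $B\in\cQ_k$ and $C\in\cR_m$,
\begin{align*}
&\sum_{A,B,C}\big|S(A,C)S(B|C)-P(A,C)P(B|C)\big|\\
&\quad\le\sum_{A,C}|S(A,C)-P(A,C)|+\sum_C|S(C)-P(C)|+\sum_{B,C}|S(B,C)-P(B,C)|.
\end{align*}
Hence, for $k\le m$, $|L_{k,m}(S)-L_{k,m}(P)|$ is at most four times the $L^1$ distance between $S$ and $P$ on $\cA_{m,m}$. By Pinsker's inequality,
\[
b_m(\Pn)\le b_m(P)+4\sqrt{2D_m(\Pn\|P)} .
\]
If $C^*\sqrt{a_{m_n}}\le1$, then $b_{m_n}(P)\le\sqrt{a_{m_n}}$. Rejection then implies $D_{m_n}(\Pn\|P)>\rho_n+\tau_n$, and \eqref{types} gives the bound.

(b) Let $0\le c<F(Q)$, and take $k$ as in Lemma~\ref{lem-lower} with $r=0$. Let $\omega$ be a nondecreasing concave modulus of continuity, in the $L^1$ norm, for entropy on the finite set $\cP_k\times\cQ_k$. Mutual information is the entropy of the product of the marginals minus the joint entropy. Applying this in each cell of $\cR_m$ and using Jensen's inequality gives $\Delta_{k,m}\le\omega(L_{k,m})$. For large $n$, acceptance therefore implies
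\[
\Delta_{k,m_n}(\Pn)\le\omega(2^kt_n)\le1/k .
\]
Lemma~\ref{lem-lower} gives $E_2(Q)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rough}]
(a) The case $\alpha=1$ is trivial. For $1<\alpha<\infty$, Lemma~\ref{lem-null} shows that rejection implies $D_{m_n}(\Pn\|P)>(1-1/\alpha)(r-\delta_{m_n})$, and \eqref{types} applies. If $P\in\cD_\infty$, this holds for every finite $\alpha$, and we let $\alpha\to\infty$.

(b) Let $0\le c<F_+(r,Q)$, and take $k$ as in Lemma~\ref{lem-lower}. For $m_n\ge k$, acceptance implies $\Delta_{k,m_n}(\Pn)\le r$. Hence $E_2(Q)\ge c$. Positivity is Lemma~\ref{lem-pos}.
\end{proof}

\section{Concluding remarks}
\label{sec-concl}

Whenever losslessness can be tested consistently against all alternatives, it can be tested with the Type~II exponent given by the finite-alphabet formula. If information losses up to $r$ are tolerated, no smoothness is needed, and the Type~I exponent is governed by the integrability of the conditional density of the response.

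The bounds in Theorems~\ref{thm-main} and~\ref{thm-rough} are pointwise: the sample size from which they take effect depends on the distribution. For Theorem~\ref{thm-rough} this is unavoidable, by the hiding argument of \cite{SP}. The test \eqref{test1} uses $U$-statistics of growing order and is not meant to be computationally efficient, whereas the other two tests use only cell counts. For a small class $\cN$, the quantity $\inf_{P\in\cN}D(P\|Q)$ can exceed $F(Q)$. We leave open for which classes this larger exponent can be attained at all alternatives simultaneously.

\begin{thebibliography}{99}
\bibitem{Ba} A. R. Barron, Uniformly powerful goodness of fit tests, \emph{Ann. Statist.} 17 (1989), 107--124.
\bibitem{BSGM} P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij, Topological criteria for hypothesis testing with finite-precision measurements, arXiv:2601.13946, 2026.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
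\bibitem{DP} A. Dembo and Y. Peres, A topological criterion for hypothesis testing, \emph{Ann. Statist.} 22 (1994), 106--117.
\bibitem{ES} P. Eichelsbacher and U. Schmock, Large deviations of $U$-empirical measures in strong topologies and applications, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38 (2002), 779--797.
\bibitem{GLW} L. Gy\"orfi, T. Linder and H. Walk, Lossless transformations and excess risk bounds in statistical inference, \emph{Entropy} 25 (2023), 1394.
\bibitem{GW} L. Gy\"orfi and H. Walk, Strongly consistent nonparametric tests of conditional independence, \emph{Statist. Probab. Lett.} 82 (2012), 1145--1150.
\bibitem{H63} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{H65} W. Hoeffding, Asymptotically optimal tests for multinomial distributions, \emph{Ann. Math. Statist.} 36 (1965), 369--401.
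\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{LP} A. Lapidoth and C. Pfister, Testing against independence and a R\'enyi information measure, arXiv:1805.11059, 2018.
\bibitem{La} S. Lauritzen, Total variation convergence preserves conditional independence, \emph{Statist. Probab. Lett.} 214 (2024).
\bibitem{NBW} M. Neykov, S. Balakrishnan and L. Wasserman, Minimax optimal conditional independence testing, \emph{Ann. Statist.} 49 (2021), 2151--2177.
\bibitem{No} A. B. Nobel, Hypothesis testing for families of ergodic processes, \emph{Bernoulli} 12 (2006), 251--269.
\bibitem{Ra} A. Ramdas, A complete characterization of sequential testability and change detectability in i.i.d.\ models, arXiv:2609.05752, 2026.
\bibitem{Sc} D. Schmeidler, Fatou's lemma in several dimensions, \emph{Proc. Amer. Math. Soc.} 24 (1970), 300--306.
\bibitem{SP} R. D. Shah and J. Peters, The hardness of conditional independence testing and the generalised covariance measure, \emph{Ann. Statist.} 48 (2020), 1514--1538.
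\bibitem{Su} D. J. Sutherland, Conditional independence is not (quite) pointwise testable, arXiv:2609.24221, 2026.
\bibitem{TH} M. Tomamichel and M. Hayashi, Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions, \emph{IEEE Trans. Inform. Theory} 64 (2018), 1064--1082.
\bibitem{Tu} G. Tusn\'ady, On asymptotically optimal tests, \emph{Ann. Statist.} 5 (1977), 385--393.
\bibitem{ZG} O. Zeitouni and M. Gutman, On universal hypotheses testing via large deviations, \emph{IEEE Trans. Inform. Theory} 37 (1991), 285--290.
\end{thebibliography}

\end{document}
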